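# The Computational Complexity of Policy-Aware Model Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy-aware model learning (PAML) fits a transition model so that a policy gradient computed with it matches the true one. The model may supply the future-state distribution, the critic, or both, which gives three losses. We ask whether they can be minimized efficiently. Over rectangular model classes, the three problems are respectively in P, NP-complete, and complete for the existential theory of the reals (∃ℝ). The third remains ∃ℝ-complete when the policy has one parameter, the discount factor is fixed, and the class contains *every* transition kernel. Deciding whether a number is the policy gradient of any dynamics at all is therefore as hard as solving polynomial systems over the reals. We also show that, under Gap-ETH, efficient learners can need as many samples as maximum likelihood on instances where a constant number suffices statistically. Approximate fitting becomes tractable if the model may remember one running sum.

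## 1 Introduction

A model-based reinforcement learning agent alternates between fitting a model and planning in it. Decision-aware methods choose the fitting loss according to what the planner computes (Farahmand, 2018; Grimm et al., 2020; D'Oro et al., 2020). For a policy gradient (PG) planner, Abachi, Ghavamzadeh and Farahmand (2020) proposed PAML, whose loss is the distance between the true PG and a model-based one.

A PG has two ingredients, a future-state distribution and a critic. Abachi et al. accordingly list three losses, in which the model supplies (a) the distribution, (b) the critic, or (c) both. Their convergence analysis assumes that a model with small loss has been found. This paper asks how hard it is to find one, and whether the choice among the three losses matters.

We study rectangular classes, in which each row of the transition kernel is chosen independently from a polytope. Maximum likelihood estimation (MLE) over such a class is a convex problem, and over the class of all kernels it amounts to counting. Any hardness in this setting is due to the loss.

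The closest work concerns uncertain Markov decision processes (MDPs). Petrik, Chow and Ghavamzadeh (2016) give an NP-hardness result for the worst-case difference between two policies' returns over a rectangular class. Engelen et al. (2026) prove that this comparison problem is coNP-hard and square-root-sum-hard. Song and Marrero (2026) prove NP-hardness for comparisons of action values. Gerlach et al. (2025) show that relations between reachability probabilities can be NP-hard for memoryless deterministic schedulers and easy for general ones. The hardness results over the reals closest to ours either tie different rows together (Chonev, 2019; Junges et al., 2021) or compare against a whole portfolio of policies (Engelen et al., 2026). All of these reductions prescribe a transition graph, so they do not apply to an unrestricted model. We know of no earlier complexity result for PAML.

Our first contribution is a classification of the three losses (Theorem 1). Cases (a) and (b) adapt known ideas. The main result is case (c), which is ∃ℝ-complete with one scalar equation and no restriction on the model. Its proof has two parts:

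1. Every bilinear form in certain occupancies and values is a PG, and one nonnegative form of this kind can encode a polynomial system (Lemma 5).
2. For suitable rewards, the PG measures how well the state tracks the accumulated score. A single gradient value can then dictate the transition graph (Lemma 6).

Our second contribution concerns approximation. We prove hardness of approximation and a gap between samples and computation (Theorem 8), and give a polynomial-time algorithm for models with memory (Theorem 9).

## 2 Background on Policy-Aware Model Learning

Consider a finite state space $\mathcal X$, finite action sets $\mathcal A(x)$, known rewards $r(x,a)$, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The true transition kernel is $P^*$.

Fix the current policy $\pi=\pi_\theta$, with $\pi(a|x)>0$, and its score $\psi(x,a)=\nabla_\theta\log\pi_\theta(a|x)\in\mathbb R^d$. The score is *centered*, meaning that $\sum_a\pi(a|x)\psi(x,a)=0$. Conversely, every centered $\psi$ is the score at $\theta=0$ of the exponential family $\pi_\theta(a|x)\propto\pi(a|x)e^{\theta^\top\psi(x,a)}$.

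A kernel $P$ induces a state transition matrix $P^\pi$. Its unnormalized discounted occupancy $\mu_P$ and its value functions are the unique solutions of
$$
\mu_P^\top=\rho^\top+\gamma\mu_P^\top P^\pi,\qquad Q_P=r+\gamma PV_P,\qquad V_P(x)=\sum_a\pi(a|x)Q_P(x,a). \tag{1}
$$
Following Abachi et al., define
$$
\nabla J(\pi;P_1,P_2)=\sum_x\mu_{P_1}(x)\sum_a\pi(a|x)\psi(x,a)Q_{P_2}(x,a). \tag{2}
$$
Their three model-based gradients are
$$
G_{\rm a}(P)=\nabla J(\pi;P,P^*),\qquad G_{\rm b}(P)=\nabla J(\pi;P^*,P),\qquad G_{\rm c}(P)=\nabla J(\pi;P,P).
$$
Expanding $\mu_P$ and $Q_P$ along a trajectory of $\pi$ in $P$ gives the familiar form
$$
G_{\rm c}(P)=\mathbb E\sum_{t\ge0}\gamma^t\Big(\sum_{s\le t}\psi(X_s,A_s)\Big)r(X_t,A_t). \tag{3}
$$

## 3 The Model Fitting Problem

A *rectangular class* has the form $\mathcal M=\{P:P(\cdot|x,a)\in\mathcal U(x,a)\text{ for all }x,a\}$. Each $\mathcal U(x,a)$ is a polytope of distributions, given by its vertices. One example is the class $\mathcal M_{\rm all}$ of all kernels, which is the closure of the tabular softmax models.

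**Definition 1.** For $k\in\{\rm a,b,c\}$, the input to $\mathrm{Fit}_k$ consists of rational data $(r,\rho,\gamma,\pi,\psi)$, a rectangular class $\mathcal M$, a target $g\in\mathbb Q^d$, and a rational $\varepsilon\ge0$. It also includes $Q_{P^*}$ in case (a) and $\mu_{P^*}$ in case (b). The question is whether some $P\in\mathcal M$ has $\|G_k(P)-g\|_2\le\varepsilon$.

The target stands for the true PG or an estimate of it. Recall that ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of polynomial systems. It lies between NP and PSPACE (see Schaefer et al., 2024).

**Theorem 1.** *The complexity of model fitting is as follows.*

| Model class | $\mathrm{Fit}_{\rm a}$ | $\mathrm{Fit}_{\rm b}$ | $\mathrm{Fit}_{\rm c}$ |
|---|---|---|---|
| Rectangular | in P | NP-complete | ∃ℝ-complete |
| All kernels | in P | in P | ∃ℝ-complete |

*Each hardness result holds with $d=1$, $\varepsilon=0$, and any fixed rational $\gamma\in(0,1)$.*

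State-dependent action sets are only a convenience. Splitting an action into identical copies leaves the attainable gradients unchanged, because only the average of their rows matters.

Our reductions pass through the following special instances.

**Definition 2.** A *block instance* has $d=1$, a single initial state $x_0$, and rewards $r(x)\in[-1,1]$ that depend only on the state. Its states are partitioned into blocks, and each pair $(x,a)$ has a target block $\tau(x,a)$. Its class $\mathcal M_\tau$ consists of all kernels whose row $(x,a)$ is supported on $\tau(x,a)$.

In the constructions below, every block that is not specified is a singleton.

## 4 Theoretical Analysis

Sections 4.1–4.4 prove Theorem 1, and Sections 4.5–4.6 treat approximation. The external results that we use are stated in Appendix A.

### 4.1 The Model Supplies the Future-State Distribution

This case is an instance of the hidden convexity of occupancy measures (Puterman, 1994; Zhang et al., 2020), with the model acting as the decision maker.

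**Proposition 2.** *$\mathrm{Fit}_{\rm a}$ is in P. If $\rho$ has full support, every local minimizer of $\|G_{\rm a}(P)-g\|_2$ over $\mathcal M$ is global.*

*Proof.* Introduce a variable $f(x,a,u)\ge0$ for each vertex $u$ of $\mathcal U(x,a)$, subject to
$$
\sum_u f(x,a,u)=\mu(x)\pi(a|x),\qquad \mu=\rho+\gamma\sum_{x,a,u}f(x,a,u)\,u .
$$
Writing the rows of $P\in\mathcal M$ as convex combinations of vertices gives a feasible point with $\mu=\mu_P$. Conversely, take a feasible point. Where $\mu(x)>0$, let row $(x,a)$ be the average of the vertices with weights proportional to $f(x,a,\cdot)$, and choose the other rows arbitrarily. Then $\mu=\mu_P$ by (1). Since $G_{\rm a}$ is linear in $\mu_P$, minimizing the squared loss is a convex quadratic program, and Fact A1 applies.

For the second claim, suppose that $P'$ has smaller loss than $P$. For $s\in[0,1]$, let
$$
P_s(\cdot|x,a)=\frac{(1-s)\mu_P(x)P(\cdot|x,a)+s\mu_{P'}(x)P'(\cdot|x,a)}{(1-s)\mu_P(x)+s\mu_{P'}(x)} .
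$$
This is a continuous path in $\mathcal M$ starting at $P$, and $\mu_{P_s}=(1-s)\mu_P+s\mu_{P'}$ by (1). By convexity, $P_s$ has smaller loss than $P$ for every $s>0$. ∎

### 4.2 The Model Supplies the Critic

The attainable critics form a union of polytopes, as in the geometry of value functions studied by Dadashi et al. (2019).

**Proposition 3.** *$\mathrm{Fit}_{\rm b}$ is in NP, and it is in P for $\mathcal M_{\rm all}$.*

*Proof.* Given a table $Q$, put $V(x)=\sum_a\pi(a|x)Q(x,a)$. By (1), $Q=Q_P$ for some $P\in\mathcal M$ exactly when each $\mathcal U(x,a)$ has vertices $u^-,u^+$ with
$$
\gamma\langle u^-,V\rangle\le Q(x,a)-r(x,a)\le\gamma\langle u^+,V\rangle .
$$
Guess these vertices. The constraints and $G_{\rm b}$ are then linear in $Q$, so Fact A1 applies. For $\mathcal M_{\rm all}$, the same two vertices serve every row, namely the point masses at a minimizer and a maximizer of $V$. There are only $|\mathcal X|^2$ choices to try. ∎

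**Lemma 4 (Cut instances).** *Consider a graph with $m$ edges and no isolated vertices, whose maximum cut has $\alpha m$ edges. One can construct in polynomial time a block instance with $\Theta(m)$ state-action pairs, $|\psi|\le1$, and blocks of size at most two, such that*
$$
G_{\rm c}(\mathcal M_\tau)=[-\gamma^3\alpha,\gamma^3\alpha].
$$
*Moreover, $G_{\rm b}=G_{\rm c}$ on $\mathcal M_\tau$ whenever $P^*$ never returns to $x_0$.*

*Proof.* At $x_0$, the policy chooses uniformly among the actions $(e,\sigma)$, where $e$ is an edge and $\sigma=\pm1$. This action has score $\sigma$ and targets the block $\{(e,\sigma,i):i\in e\}$. Every other state has one action. The state $(e,\sigma,i)$ leads to the vertex state $i$, which targets the block $\{+,-\}$. The states $\pm$ have reward $\pm1$ and lead to an absorbing state. All other rewards are zero.

Let $z_i=P(+|i)-P(-|i)\in[-1,1]$. Then
$$
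G_{\rm c}(P)=\frac{\gamma^3}{2m}\sum_{e}(\zeta_{e,+}-\zeta_{e,-}), \tag{4}
$$
where, for $e=\{i,j\}$, each $\zeta_{e,\sigma}$ is a freely chosen convex combination of $z_i$ and $z_j$. For fixed $z$, the largest absolute value of the sum is $\sum_{\{i,j\}}|z_i-z_j|$. This convex function is maximized at a sign vector, and its maximum is $2\alpha m$. Multiplying an optimal $z$ by a scalar in $[-1,1]$ gives the whole interval.

Only $x_0$ has a nonzero score, and its occupancy is $1$ under any kernel that never returns to it. This proves the last claim. ∎

The target $g=\gamma^3k/m$ is attainable exactly when some cut has at least $k$ edges. It is the true PG of the kernel that sends $(x_0,(e,\sigma))$ to the state $\sigma$ with probability $g/\gamma$, and sends everything else to the absorbing state. Hence $\mathrm{Fit}_{\rm b}$ is NP-hard.

### 4.3 The Model Supplies Both

$\mathrm{Fit}_{\rm c}$ is in ∃ℝ, since we can quantify over $P,\mu,V,Q$ and impose (1). The difficulty in proving hardness is that rows cannot be tied together and only one equation is available.

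**Lemma 5.** *For every fixed rational discount factor in $(0,1)$, the following problem is ∃ℝ-hard: given a block instance with $G_{\rm c}\le0$ on $\mathcal M_\tau$, decide whether $G_{\rm c}$ attains $0$.*

*Proof.* **The polynomial system.** Start from an instance of ETR-INV (Fact A2). For each equation $ss'=1$, add a variable $s''\in[\frac12,2]$ and replace the equation by
$$
2s''=s+s',\qquad 4(s'')^2-s^2-(s')^2=2 .
$$
Then substitute $s=3z-\frac14$ for every variable. This gives an equivalent system
$$
\ell_j(z_1,\dots,z_n,z_1^2,\dots,z_n^2)=0\ \text{ for all }j,\qquad z\in[\tfrac14,\tfrac34]^n, \tag{5}
$$
in which the $\ell_j$ are rational affine functions.

**A nonnegative polynomial.** Put $z_i^+=z_i$ and $z_i^-=1-z_i$. Introduce variables $p_i^\pm\in[\frac14,1]$ and $q_i^\pm\in[0,1]$, and write $w_i^\pm=p_i^\pm q_i^\pm$. Define
$$
B=\sum_{i,\pm}\Big[p_i^\pm w_i^\pm+w_i^\pm q_i^\pm+(z_i^\pm)^3-3w_i^\pm z_i^\pm\Big]+\sum_j\ell_j(z,w^+)^2 .
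$$
Each bracket has the form $p^2q+pq^2+z^3-3pqz$, which is Motzkin's (1967) form in $\sqrt p,\sqrt q,\sqrt z$. By the AM–GM inequality it is nonnegative. As $z>0$, it vanishes exactly when $p=q=z$, and then $w=z^2$. Thus $B\ge0$, and the zeros of $B$ project onto the solutions of (5).

The cubes combine into a quadratic, since $z^3+(1-z)^3=1-3z+3z^2$. Therefore $B$ is a sum of products $FF'$ with
$$
F\in\operatorname{span}\{1,z_i,p_i^\pm,w_i^\pm\},\qquad F'\in\operatorname{span}\{1,z_i,q_i^\pm,w_i^\pm\}. \tag{6}
$$
We realize the first span by occupancies and the second by values.

**The MDP.** There are states $x_0=\bot$ and $\top$. The reward is $1$ at $\top$ and $0$ elsewhere. Each variable $u$ among the $z_i,p_i^\pm,q_i^\pm$ has three states $c_u,h_u,l_u$, and $\{h_u,l_u\}$ is a block. We drop the indices $i,\pm$ from now on.

Every state has a *follow* action, taken with probability $\frac12$. Its targets are
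$$
c_u\to\{h_u,l_u\},\qquad h_p\to c_q,\qquad h_z,h_q\to\top,\qquad l_u,\top,\bot\to\bot .
$$
Write the probability of moving from $c_u$ to $h_u$ under this action as $2z-\frac12$, $(4p-1)/3$, or $q$, according to the type of $u$. This identifies $\mathcal M_\tau$ with the domain of $B$.

Let $E$ consist of $\bot$, $\top$ and all the $c_u$. Let $\nu$ be the distribution on $E$ that is proportional to $\lambda^2/3$ at each $c_q$ and to $1$ elsewhere, where $\lambda=\gamma/2$. For each $y\in E$, every state also has a *jump* action to $y$, taken with probability $\nu(y)/2$.

Let $N$ be the transition matrix of the follow action, so that $\gamma P^\pi=\lambda N+\lambda\mathbf 1\nu^\top$. By (1), $V_P$ differs from $v=(I-\lambda N)^{-1}r$ by a multiple of $\mathbf 1$. We have $v(\bot)=0$ and
$$
v(\top)=1,\qquad v(c_z)=\lambda^2(2z-\tfrac12),\qquad v(c_q)=\lambda^2q,\qquad v(c_p)=\tfrac13\lambda^4(4w-q).
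$$
These functions generate the second span in (6).

Since $\mu_P$ has total mass $H$, it satisfies $\mu_P^\top=\rho^\top+\lambda H\nu^\top+\lambda\mu_P^\top N$. With the constant $\kappa=\lambda H\nu(\top)$, this gives
$$
\mu_P(c_z)=\kappa,\qquad \mu_P(h_z)=\kappa\lambda(2z-\tfrac12),\qquad \mu_P(c_q)=\tfrac43\kappa\lambda^2p,\qquad \mu_P(h_q)=\tfrac43\kappa\lambda^3w .
$$
These functions generate the first span in (6).

**The score.** We can now compute rational numbers $\Psi(x,y)$ such that, on all of $\mathcal M_\tau$,
$$
-B=\sum_x\sum_{y\in E}\Psi(x,y)\mu_P(x)v(y).
$$
Because $v(\bot)=0$, we may choose $\Psi(x,\bot)$ so that every row of $\Psi$ sums to zero. Give the follow action score $0$, and give the jump from $x$ to $y$ score $\Psi(x,y)/(\lambda\nu(y))$. This score is centered. The jump has action value $r(x)+\gamma V_P(y)$, so (2) yields
$$
G_{\rm c}(P)=\sum_{x,y}\Psi(x,y)\mu_P(x)V_P(y)=-B. \qquad ∎
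$$

This proves ∃ℝ-hardness for rectangular classes. The target $0$ is the true PG of the kernel that sends everything to $\bot$, so knowing $P^*$ does not help.

### 4.4 Removing the Restriction on the Model

We now make the loss itself enforce the block structure. We label the blocks by integers and arrange that the PG is largest when the current label equals the accumulated score.

**Lemma 6 (A gradient can enforce a transition graph).** *Fix a rational $\gamma\in(0,1)$. Consider a block instance with discount factor $\gamma/2$, $L$ states, and gradient map $G^\circ_{\rm c}$. One can construct in polynomial time an instance with $d=1$, discount factor $\gamma$ and $L+2$ states, together with rationals $c_0$ and $\eta>0$, such that:*

1. *Every $P^\circ\in\mathcal M_\tau$ extends to a kernel $P$ with $G_{\rm c}(P)=c_0+\eta G^\circ_{\rm c}(P^\circ)$.*
2. *For every $P\in\mathcal M_{\rm all}$, there is a $P^\circ\in\mathcal M_\tau$ with $G_{\rm c}(P)\le c_0+\eta G^\circ_{\rm c}(P^\circ)$. The entries of $P^\circ$ are sums of entries of $P$.*
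3. *If the original scores are bounded by $1$, then the new rewards and scores are $O(L)$, and $\eta=\Omega(L^{-2})$.*

*Proof.* A superscript $\circ$ marks quantities of the original instance.

**States and policy.** Label the blocks by distinct integers in $[0,L]$, with label $0$ for the block of $x_0$. Write $b$ for the label of a block or of a state in it. Add two singleton blocks $o_\pm$ with labels $\pm3L$. Each has one action, which targets itself. Set $r^\circ(o_\pm)=V^\circ(o_\pm)=0$.

At each old state $x$, halve the probabilities of the old actions. Add two exit actions $e_\pm$ that target $o_\pm$, with
$$
\pi(e_\pm|x)=\frac14\pm\frac1{6L}\Big(b(x)-\frac12\sum_a\pi^\circ(a|x)\,b(\tau(x,a))\Big)\in\Big[\frac1{12},\frac5{12}\Big].
$$
These probabilities make the integer-valued function
$$
\chi(x,a)=b(\tau(x,a))-b(x)
$$
centered. Let $\omega(x)=\sum_a\pi(a|x)\chi(x,a)^2$. Extend $\psi^\circ$ by zero to the new actions, and take the score $\psi=\chi+\eta\psi^\circ$, with $\eta$ chosen below. As (3) is linear in the score, we can write $G_{\rm c}=G^\chi+\eta G^{\psi^\circ}$.

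**Rewards.** Set
$$
r(x,a)=r^\circ(x)+4b(x)-4\gamma H\chi(x,a)+\xi(x,a),
$$
where $\xi(x,e_\pm)=\pm\xi_x/\pi(e_\pm|x)$ and $\xi=0$ on all other actions. The two middle terms are a potential-based shaping reward (Ng et al., 1999). We have
$$
\sum_a\pi(a|x)r(x,a)=r^\circ(x)+4b(x). \tag{7}
$$
At an old state, $\sum_a\pi(a|x)\chi(x,a)r(x,a)=6L\xi_x-4\gamma H\omega(x)$. Choose $\xi_x$ so that
$$
\sum_a\pi(a|x)\chi(x,a)r(x,a)=18L^2-2b(x)^2-b(x)r^\circ(x)-2\gamma H\omega(x). \tag{8}
$$
Equation (8) also holds at $o_\pm$, where both sides vanish.

**The tracking identity.** Fix *any* kernel $P$. Let $Z_t=\sum_{s<t}\chi(X_s,A_s)$ and $\Delta_t=Z_t-b(X_t)$. Since $\chi$ is centered, $Z_t$ is a martingale whatever $P$ is. Hence $\mathbb EZ_t^2=\sum_{s<t}\mathbb E\,\omega(X_s)$, and
$$
\sum_t\gamma^t\,\mathbb EZ_t^2=\gamma H\sum_t\gamma^t\,\mathbb E\,\omega(X_t). \tag{9}
$$
Substitute (7) and (8) into (3), and then use (9). With $c_0=18L^2H$, and with $b$ and $r^\circ$ evaluated at $X_t$, we obtain
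$$
\begin{aligned}
G^\chi(P)&=c_0+\sum_t\gamma^t\,\mathbb E\big[Z_t(r^\circ+4b)-2b^2-br^\circ-2Z_t^2\big]\\
&=c_0-\sum_t\gamma^t\,\mathbb E\big[2\Delta_t^2-\Delta_tr^\circ\big].
\end{aligned}\tag{10}
$$
Since $\Delta_t$ is an integer and $|r^\circ|\le1$, the last bracket is at least $\Delta_t^2$.

Let $T$ be the first $t\ge1$ with $X_t\notin\tau(X_{t-1},A_{t-1})$. We interpret $\gamma^T$ and $T\gamma^T$ as zero when $T=\infty$. We have $\Delta_t=0$ for $t<T$. If $T$ is finite, then $\Delta_T\ne0$, because the labels are distinct. Therefore
$$
G^\chi(P)\le c_0-\mathbb E\gamma^T. \tag{11}
$$

**Kernels that respect the targets.** Such a kernel $P$ is the unique extension of some $P^\circ\in\mathcal M_\tau$, and (10) gives $G^\chi(P)=c_0$. Its occupancy on the old states is $\mu^\circ$. By (7) and the centering of $\chi$, the function $V^\circ+4Hb$ solves its Bellman equation. Hence, for each old action,
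$$
Q_P(x,a)=r^\circ(x)+4Hb(x)+\gamma(P^\circ V^\circ)(x,a).
$$
The terms that do not depend on $a$ drop out of (2), leaving
$$
G^{\psi^\circ}(P)=\sum_{x,a}\mu^\circ(x)\,\pi^\circ(a|x)\,\psi^\circ(x,a)\,\frac\gamma2(P^\circ V^\circ)(x,a)=G^\circ_{\rm c}(P^\circ).
$$
This proves claim 1.

**Arbitrary kernels.** Obtain $P'$ from $P$ by moving, in each row, all mass outside the target block to one fixed state inside it. Trajectories of $P$ and $P'$ can be coupled to agree at all times $t<T$. With $C=1+\max|\psi^\circ|\max|r|$, equation (3) gives
$$
|G^{\psi^\circ}(P)-G^{\psi^\circ}(P')|\le2C\,\mathbb E\sum_{t\ge T}(t+1)\gamma^t=2C\,\mathbb E\big[\gamma^T(HT+H^2)\big]. \tag{12}
$$
To bound $\mathbb E[T\gamma^T]$, let $h(x)$ be the value of $\mathbb E\gamma^T$ for a trajectory started at $x$. Let $T_x$ be the time of the first visit to $x$. By the Markov property,
$$
\begin{aligned}
\mathbb E[T\gamma^T]&=\sum_xh(x)\,\mathbb E\sum_{t<T}\gamma^t\mathbb I\{X_t=x\}
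\le H\sum_xh(x)\,\mathbb E\big[\gamma^{T_x}\mathbb I\{T_x<T\}\big]\\
&=H\sum_x\mathbb E\big[\gamma^T\mathbb I\{T_x<T\}\big]\le H(L+2)\,\mathbb E\gamma^T .
\end{aligned}
$$
Take $\eta=1/(2CH^2(L+3))$. This choice is not circular, because the rewards do not depend on $\eta$. Then (11) and (12) give $G_{\rm c}(P)\le c_0+\eta G^{\psi^\circ}(P')$. Since $P'$ respects the targets, claim 2 follows.

Finally, $|\chi|\le4L$ implies $\omega=O(L^2)$ and $\xi_x=O(L)$. So the rewards are $O(L)$, and $C=O(L)$ when $|\psi^\circ|\le1$. This proves claim 3. ∎

*Proof of Theorem 1.* Only the hardness of $\mathrm{Fit}_{\rm c}$ for $\mathcal M_{\rm all}$ remains. Apply Lemma 6 to the instance of Lemma 5 with discount factor $\gamma/2$, and set $g=c_0$. If $G^\circ_{\rm c}$ attains $0$, claim 1 gives a kernel with gradient $g$. If $G_{\rm c}(P)=g$, claim 2 gives $G^\circ_{\rm c}(P^\circ)\ge0$, and hence $G^\circ_{\rm c}(P^\circ)=0$. ∎

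The reduction also gives an obstruction that needs no complexity assumption.

**Corollary 7.** *For every $n$, there is a rational instance with $d=1$ and $O(n)$ states in which some kernel has $G_{\rm c}(P)=g$, but the entries of every such kernel generate a field of degree at least $2^n$ over $\mathbb Q$.*

*Proof.* The equations $s_0=2$ and $s_{i+1}^2=s_i$ for $i<n$, over $[\frac12,2]$, take the form (5) after rescaling. Apply the two constructions. If $G_{\rm c}(P)=g$, then $P^\circ$ encodes the unique solution. The field generated by $P$ therefore contains $s_n=2^{1/2^n}$, which has degree $2^n$. ∎

In cases (a) and (b), by contrast, the programs above have rational optimal solutions of polynomial size.

### 4.5 Approximate Fitting and Sample Size

A *learner* receives an instance without $g$, and may sample next states from an unknown $P^*\in\mathcal M$ at pairs of its choice. It is *$\varepsilon$-accurate* if, with probability at least $2/3$, it outputs $P\in\mathcal M$ with $\|G_{\rm c}(P)-G_{\rm c}(P^*)\|_2\le\varepsilon$.

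**Theorem 8.** *Fix a rational $\gamma\in(0,1)$. There is an $\varepsilon_0>0$ such that the following hold for instances with $d=1$ and $|r|,|\psi|\le1$.*

1. *For losses (b) and (c) over rectangular classes, it is NP-hard to distinguish a minimum loss of $0$ from one above $\varepsilon_0$. For loss (c) over $\mathcal M_{\rm all}$, the same holds with $\varepsilon_0|\mathcal X|^{-4}$ in place of $\varepsilon_0$.*
2. *On cut instances with $m$ edges, some $\varepsilon_0$-accurate learner uses $O(1)$ samples, and MLE is $\varepsilon_0$-accurate with $O(m)$ samples. Under randomized Gap-ETH, no $\varepsilon_0$-accurate learner uses both $o(m)$ samples and $2^{o(m)}$ time.*

*Proof.* Let $\alpha_0<\alpha_1$ be the constants of Fact A3. Take $\varepsilon_0\le\gamma^3(\alpha_1-\alpha_0)/2$ sufficiently small.

For claim 1, use Lemma 4 with $g=\gamma^3\alpha_1$. The minimum loss is $0$ if $\alpha\ge\alpha_1$, and at least $\gamma^3(\alpha_1-\alpha_0)$ if $\alpha\le\alpha_0$. For $\mathcal M_{\rm all}$, apply Lemma 6 to the cut instance with discount factor $\gamma/2$, and set $g=c_0+\eta(\gamma/2)^3\alpha_1$. The gap is $\Omega(L^{-2})$. Scaling the rewards and scores into $[-1,1]$ leaves a gap of $\Omega(L^{-4})$.

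For claim 2, note that $G_{\rm c}(P^*)=\gamma^3\mathbb E[\sigma r(X_3)]$. It can be estimated within $\varepsilon_0/2$ from $O(\varepsilon_0^{-2})$ trajectories of three steps. Exhaustive search over cuts then finds a model whose gradient is closest to the estimate.

With $k$ samples per row, each empirical transition probability has expected error $O(k^{-1/2})$. Each $\zeta_{e,\sigma}$ in (4) is a Lipschitz function of three such probabilities. The expected loss of MLE is thus $O(k^{-1/2})$, and a constant $k$ suffices by Markov's inequality.

Finally, suppose that a learner uses $o(m)$ samples and $2^{o(m)}$ time. Every sample has at most two possible outcomes. Draw the learner's random seed, and run it within its time bound on all $2^{o(m)}$ outcome sequences. Accept if some output in $\mathcal M_\tau$ has gradient above $\gamma^3\alpha_0$. If $\alpha\le\alpha_0$, we never accept. If $\alpha\ge\alpha_1$, one of these runs is the run on the deterministic kernel of a maximum cut, so we accept with probability at least $2/3$. This contradicts Fact A3. ∎

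The last step treats samples as a short nondeterministic guess. Blanc et al. (2025) develop this connection for PAC learning.

### 4.6 Models with Memory

Identity (10) suggests a remedy, which is to let the model store the accumulated score. A *model with memory* over $\mathcal M$ chooses each next-state distribution from $\mathcal U(X_t,A_t)$ as a function of the history and a random seed. This function is held fixed as $\theta$ varies, so the model's PG is still given by (3).

**Theorem 9.** *Let $\mathcal M$ be rectangular, and suppose that $|r|\le1$ and $\|\psi\|_2\le1$. For $\varepsilon\in(0,1]$, one can compute a model with memory $M$ such that*
$$
\|G_{\rm c}(M)-g\|_2\le\min_{P\in\mathcal M}\|G_{\rm c}(P)-g\|_2+\varepsilon ,
$$
*in time polynomial in the input size, $H$, $\|g\|_2$ and $1/\varepsilon$. For every $d$, its memory consists of the seed, a clock and one scalar sum.*

The proof combines state augmentation, as used for mean-variance problems by Mannor and Tsitsiklis (2011), with the averaging argument of Blackwell (1956).

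*Proof.* Let $\delta=\varepsilon/4$. We first minimize $\langle u,G_{\rm c}(M)\rangle$ within $\delta$, for a given $u$ with $\|u\|_2\le1$.

Choose $t_0=O(H\log(H/\delta))$ with $\sum_{t\ge t_0}(t+1)\gamma^t\le\delta/4$. Truncate (3) at $t_0$, and round each $\langle u,\psi(x,a)\rangle$ toward zero to a multiple of $\delta/(4H^2)$. Since $\sum_t(t+1)\gamma^t=H^2$, the objective of every model changes by at most $\delta/2$.

The rounded running sum takes $O(t_0H^2/\delta)$ values. Backward induction over time, state and sum, choosing a vertex of $\mathcal U(x,a)$ after each action, minimizes the modified objective exactly. After time $t_0$, follow any fixed kernel whose rows are vertices. The resulting model is $\delta$-optimal. Its gradient can be computed from (1) and (2) on the augmented state space.

Now let $\ell^*$ be the minimum in the statement, and put $c=\ell^*+2\delta$ and $D=H^2+\|g\|_2$. Start from $S_0=0$. Given $S_k$, let $u$ be $S_k$ divided by a rational number between $\|S_k\|_2$ and $2\|S_k\|_2$, or $u=0$ if $S_k=0$. Compute $M_{k+1}$ as above, and set $S_{k+1}=S_k+G_{\rm c}(M_{k+1})-g$.

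Comparing $M_{k+1}$ with the best kernel in $\mathcal M$ gives $\langle S_k,G_{\rm c}(M_{k+1})-g\rangle\le c\|S_k\|_2$. Also, $\|G_{\rm c}(M_{k+1})-g\|_2\le D$. Hence
$$
\|S_{k+1}\|_2^2\le(\|S_k\|_2+c)^2+D^2 ,
$$
and $\|S_k\|_2\le kc+D\sqrt k$ by induction.

Take $k=\lceil4D^2/\varepsilon^2\rceil$, and let the seed of $M$ select uniformly among $M_1,\dots,M_k$. The loss of $M$ is $\|S_k\|_2/k\le\ell^*+\varepsilon$. ∎

By Theorem 8, this guarantee is impossible for Markov models unless P = NP, even over $\mathcal M_{\rm all}$.

## 5 Discussion and Future Work

The three PAML losses aim at the same gradient but define different computational problems. Loss (a), the one analyzed by Abachi et al., is convex after a change of variables. Loss (b) can become hard once the model is constrained. Loss (c) is hard with no constraint at all, because the gradient can impose constraints of its own.

These are worst-case results, and the hard instances use specially chosen rewards and scores. Two questions about loss (c) over $\mathcal M_{\rm all}$ remain open. The first is its complexity for tabular softmax policies. The second is whether constant accuracy is achievable in polynomial time when rewards and scores are bounded.

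## Appendix A: Background Results

**Fact A1** (Kozlov, Tarasov and Khachiyan, 1979). A convex quadratic function with rational coefficients can be minimized exactly over a rational polyhedron in polynomial time.

**Fact A2** (Abrahamsen, Adamaszek and Miltzow, 2018). ETR-INV is ∃ℝ-complete. It asks whether a system of equations of the forms $s=1$, $s+s'=s''$ and $ss'=1$ has a solution with all variables in $[\frac12,2]$.

**Fact A3** (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are rational constants $0<\alpha_0<\alpha_1<1$ such that it is NP-hard to distinguish multigraphs with $m$ edges whose maximum cut is at least $\alpha_1m$ from those whose maximum cut is at most $\alpha_0m$. The reduction from gap 3-SAT has linear size. Under randomized Gap-ETH, the constants can therefore be chosen so that no randomized $2^{o(m)}$-time algorithm makes this distinction.

Randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) is the following hypothesis. For some $\delta>0$, no randomized $2^{o(n)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which at most a $1-\delta$ fraction of the clauses can be satisfied.
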